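# The Detection Ceiling for Private Continuous Monitoring of Rare Attacks Is Asymptotically a Parabola

Claude

*Autonomous unpublished manuscript*

***Abstract*—A monitor that runs for $N$ periods must say in which periods it is under attack, while hiding a user who contributes to all of them. Let $\mu$ be the visibility of its alarms, a user-level Gaussian differential privacy parameter, and $\alpha$ the false-alarm budget per period. The bounds of Mohammadi Ruzbahani for this problem are a factor $\sqrt N$ apart. We close the gap for rare attacks. Suppose that the benign baseline is known and that at most $k$ periods are attacked, at times and saliences fixed in advance, with $k\ge\ln^2N$ and $\alpha\ge2e^{-k}$. Put $H=\ln(1/\max\{\alpha,k/N\})$. As $H\to\infty$, the best probability of detecting an attack of salience $\kappa$ that any monitor can guarantee is $\min\{1,\kappa^2\mu^2/(8kH)\}+o(1)$. One real-time monitor attains this parabola at all saliences together, and its privacy holds on every input, however many periods look attacked. In the same limit we obtain the exact constant in the power law for strategic attackers. An optimal attacker whose impact has elasticity $\gamma$ is caught with probability $\gamma/(\gamma+2)$, and the optimal visibility is either zero or the value at which the parabola reaches one. The lower bound is informative at practical sizes; the matching construction converges slowly.**

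***Index Terms*—Gaussian differential privacy, security monitoring, intrusion detection, sparse vector technique, lower bounds.**

## I. Introduction

An alarm is useful when it says that an attack is happening now. A defender therefore issues one verdict per period, and every verdict depends on the same users. Mohammadi Ruzbahani [1] prices a single verdict exactly. A record of visibility $\mu$ misses an attack of salience $\kappa$ with probability at least $\Phi(z_\alpha-\kappa\mu)$, where $z_\alpha=\Phi^{-1}(1-\alpha)$, and Gaussian noise meets this ceiling at every salience. For $N$ periods, [1, Prop. 3] composes independent mechanisms of visibility $\mu/\sqrt N$ each. Detection with probability one half then needs salience at least $z_\alpha/\mu$ and is delivered at salience $z_\alpha\sqrt N/\mu$.

We determine how far both bounds can be improved when at most $k$ periods are attacked. The answer is governed by

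$$H=\ln\frac1{\max\{\alpha,k/N\}},\qquad \kappa_*=\frac{\sqrt{8kH}}{\mu}.\tag{1}$$

A correct alarm carries about $H$ nats on the time of an attack. Privacy allows at most $\kappa^2\mu^2/8$ nats in total, which pays for a fraction $(\kappa/\kappa_*)^2$ of the attacks. The difficulty is to deliver that fraction in real time when every attack may have a different, unknown salience.

Our results assume a known baseline, an attacker who does not react to alarms, and a monitor whose internal state stays secret.

- Every monitor detects some attack of salience $\kappa$ with probability at most $(\kappa/\kappa_*)^2+(\ln3)/H$.
- For $k\ge\ln^2N$ and $\alpha\ge e^{-k}$, one real-time monitor detects every attack of every salience $\kappa$ with probability at least $\min\{1,(\kappa/\kappa_*)^2\}-33H^{-1/6}$. This is the main result.
- Under the same conditions, the limiting security-privacy frontier as $H\to\infty$ has no interior optimum and no critical salience.
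- If also $\alpha\ge2e^{-k}$, the least undetected impact against a strategic attacker is $(C_\gamma+o(1))\kappa_*^\gamma$ as $H\to\infty$, with $C_\gamma$ explicit.
- For independent attacks of fixed frequency and known salience, the least visibility as $N\to\infty$ satisfies $\kappa^2\mu^2\sim8NI$, where $I$ is the mutual information between attack and alarm.

## II. Related work

Table I compares the saliences at which detection with probability one half is excluded or achieved.

**TABLE I. Salience for detection probability one half**

| Source | Salience | Status |
|---|---|---|
| Ceiling of [1] | $z_\alpha/\mu$ | necessary |
| Independent Gaussian noise [1] | $z_\alpha\sqrt N/\mu$ | sufficient |
| Sparse vector technique [3], [4] | $O(\sqrt k\,\ln(N/\alpha)/\mu)$ | sufficient |
| Proposition 1 and Theorem 1 | $(2+o(1))\sqrt{kH}/\mu$ | both, under (6) as $H\to\infty$ |

The closest algorithm is the sparse vector technique of Dwork et al. [3]. Its accuracy analysis makes the same promise as ours, that few queries are large [4, Sec. 3.6]. It guarantees more, since all answers are correct with high probability, but its logarithm stands outside the square root. Zhu and Wang study Gaussian versions under Rényi privacy, where Gaussian query noise brings an additive term that depends on the stream length [5]. We know of no earlier real-time monitor of visibility $\mu$ that reaches the order $\sqrt{kH}/\mu$.

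Offline, Steinke and Ullman prove a lower bound of order $\sqrt k\log N$ for selecting the top $k$ items without a sparsity promise [6]. Bun et al. treat the selection of one item that leads by a gap [7]. The Gaussian sparse histogram [8] exploits sparsity, but its support depends on the input, so its visibility is infinite. Private change detection [9] protects a single stopping time.

Several of our ingredients are known. The lower bound is an information argument of the kind used by Bun and Steinke [10]. Absorbing a change of the input in a shared noisy threshold is the idea behind [3]. Testing the promise privately follows Dwork and Lei [11], bounded query noise is used by Dagan and Kur [12], and Balcer and Vadhan hide a rare failure under a data-independent output [13]. The new element is a chain of modes in which each hides the failures of the one before, with an allowance that weighs each alarm by its salience. This chain yields the sharp constant at all saliences at once.

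## III. Model

### A. Monitoring

A state is a vector $x\in\mathbb R^N$, where $x_n$ is the excess of the monitored statistic over its benign value in period $n$. One user can move every coordinate by one, so we take $d(x,x')=\|x-x'\|_\infty$. The normalized Euclidean metric in [1, Prop. 3] gives the same visibility to independent Gaussian noise, but it also protects changes that no user can cause.

Period $n$ is *benign* if $x_n\le0$ and is otherwise *attacked with salience* $x_n$. Let $\mathcal X_k$ be the set of states with at most $k$ attacked periods. We put $\lambda=k/N$ and $q=\max\{\alpha,\lambda\}=e^{-H}$, and assume $\alpha,\lambda\in(0,1/2)$.

A monitor $M$ maps a state to a random set $A\subseteq\{1,\dots,N\}$ of alarms, with law $P_x$. Lower bounds on monitors also cover richer records, since the alarms are computed from the record. The monitor works *in real time* if it decides period $n$ from $x_1,\dots,x_n$ and its own randomness.

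Write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

**Definition 1 (Visibility [1], [2]).** $M$ has visibility at most $\mu$ if, for all $x,x'\in\mathbb R^N$, every test of $P_x$ against $P_{x'}$ with type I error $s$ has type II error at least $\Phi(\Phi^{-1}(1-s)-\mu\,d(x,x'))$.

The definition covers all states, including those outside $\mathcal X_k$. We use two facts from [2]. Independent monitors of visibilities $\mu_i$ have joint visibility at most $(\sum\mu_i^2)^{1/2}$. By Blackwell's theorem, $(P_x,P_{x'})$ is a post-processing of two unit-variance normal laws at distance $\mu\,d(x,x')$, so

$$\mathrm{KL}(P_x\|P_{x'})\le\tfrac12\mu^2d(x,x')^2.\tag{2}$$

Let $\Psi=\varphi\circ\Phi^{-1}$, with $\Psi(0)=\Psi(1)=0$.

**Lemma 1 (Local test of visibility).** *Let $x\mapsto P_x(\mathcal E)$ be Lipschitz for every family $\mathcal E$ of alarm sets. Suppose that whenever $P=P_x(\mathcal E)\le1/2$ and $\|\theta\|_\infty\le1$,*

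$$\limsup_{\varepsilon\downarrow0}\frac{P_{x+\varepsilon\theta}(\mathcal E)-P}{\varepsilon}\le\mu\Psi(P).$$

*Then $M$ has visibility at most $\mu$.*

*Proof:* Move along a segment at unit speed. The hypothesis, applied to $\pm\theta$ and to $\mathcal E$ or its complement, gives $|\dot P|\le\mu\Psi(P)$ almost everywhere. Thus $\Phi^{-1}(P)$ is $\mu$-Lipschitz on every interval where it is finite. It is therefore finite on the whole segment unless $P$ is constantly 0 or 1. This is Definition 1 for deterministic tests. Randomized tests follow because the bound is convex in $s$. ∎

For $0<P\le1/2$ we also need

$$P\le\tfrac43\Psi(P),\qquad P\sqrt{2\ln(1/P)}\le2\Psi(P).\tag{3}$$

To see this, let $Z$ be standard normal, $z=\Phi^{-1}(1-P)$ and $t=\Psi(P)/P=\mathbb E[Z\mid Z>z]$. Then $t\ge\max\{z,\sqrt{2/\pi}\}$, and $2\ln(1/P)=z^2+\ln(2\pi t^2)\le(1+2\pi/e)t^2\le4t^2$.

### B. Risk

A monitor has *budget* $\alpha$ if $P_x(n\in A)\le\alpha$ for every $x\in\mathcal X_k$ and every benign $n$. Its miss probability is

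$$\beta_M(\kappa)=\sup\{P_x(n\notin A):x\in\mathcal X_k,\ x_n=\kappa\}.$$

As in [1], visibility $\mu$ is charged the advantage $a(\mu)=2\Phi(\mu/2)-1$, discounted by the custodial trust $\tau$. Up to the factor for data sensitivity, the weighted risk of [1] becomes

$$J(M)=(1-\tau)\,a(\mu(M))+\varrho\,\beta_M(\kappa),\tag{4}$$

where $\mu(M)$ is the visibility of $M$ and $\varrho>0$ is the weighted harm over the horizon if all attacks are missed.

## IV. The security-privacy frontier

### A. Detection ceiling

**Proposition 1 (Parabolic ceiling).** *Let $M$ have visibility at most $\mu$ and budget $\alpha$. Attack a uniformly random set $S$ of $k$ periods with salience $\kappa$, and leave the other periods at zero. The expected fraction $\bar\beta$ of missed attacks satisfies*

$$\beta_M(\kappa)\ge\bar\beta\ge1-\Big(\frac\kappa{\kappa_*}\Big)^2-\frac{\ln3}H.\tag{5}$$

*Proof:* Let $\mathbb P$ be the joint law of $(S,A)$. Let $\mathbb Q$ be the law under which $A$ is drawn independently of $S$ at the state $(\kappa/2,\dots,\kappa/2)$. This state is at distance $\kappa/2$ from every attacked state, so (2) gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\kappa^2\mu^2/8$. Put

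$$X=H|S\cap A|-k\ln\big(1+e^H|A|/N\big).$$

Exponential moments under sampling without replacement are at most those under sampling with replacement [14, Th. 4]. Conditioning on $A$ therefore gives $\mathbb E_{\mathbb Q}e^X\le1$. By the Donsker-Varadhan inequality, $\mathbb E_{\mathbb P}X\le\kappa^2\mu^2/8$.

Under $\mathbb P$ we have $\mathbb E|S\cap A|=k(1-\bar\beta)$ and $\mathbb E|A|\le k+\alpha N\le2qN$. Jensen's inequality yields $\mathbb E_{\mathbb P}X\ge kH(1-\bar\beta)-k\ln3$. Divide by $kH$. ∎

The bound holds even for a monitor that sees the whole horizon before deciding. For $N=10^6$, $k=10^3$, $\alpha=10^{-3}$ and $\mu=1$, detecting half of the attacks requires salience at least 137. The ceiling of [1] requires 3.1, and independent Gaussian noise needs 3090.

### B. Attaining the ceiling

**Theorem 1 (One monitor for all saliences).** *Suppose that*

$$k\ge\ln^2N,\qquad\alpha\ge e^{-k}.\tag{6}$$

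*For every $\mu>0$ there is a real-time monitor with visibility at most $\mu$ and budget $\alpha$ such that, for all $\kappa>0$,*

$$\beta_M(\kappa)\le\big(1-(\kappa/\kappa_*)^2\big)_++33H^{-1/6}.\tag{7}$$

We describe the monitor and prove three lemmas about it. Let $L=\lfloor H^{1/6}\rfloor$. If $L\le32$, a silent monitor satisfies (7), so assume $L\ge33$. Put

$$R=\sqrt{2kH},\qquad\Delta=R/L,\qquad h=\Delta/L,\qquad r_j=j\Delta,$$

$$p(u)=\min\Big\{1,\frac{u_+^2}{4R^2}\Big\},\qquad z_{j,W}=\sqrt{W/k}\;r_{j+2}+3(L+1-j)h.$$

Condition (6) gives

$$L^6\le H\le\ln N\le\sqrt k,\qquad h\ge\sqrt2\,L\sqrt k\ge L\sqrt k+1.\tag{8}$$

The monitor works with the scaled state $y_n=\nu x_n-7\Delta$, where $\nu=\mu/(1+6/L)$. Before the first period it makes three secret choices, using independent randomness.

1. *Decoys.* With probability $\alpha/q$, the set $D$ contains each period independently with probability $q$. Otherwise $D$ is empty.
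2. *Mode.* With probability $1-1/L$, the mode $(j,W)$ is $(1,k)$. Otherwise it is uniform on $\{1,\dots,L\}\times\{0,\dots,k\}$. We call $W$ the allowance.
3. *Slack.* It draws a standard normal $Z$ and sets $U=r_j-z_{j,W}+Z$. If $U>r_j$, flagging is halted from the start.

In period $n$, unless flagging has halted, the monitor tosses a coin $b_n\in\{0,1\}$ with head probability

$$f_n=(1-1/L)\,p(y_n+U-2r_j).\tag{9}$$

It then computes the infimum $m_n\in[-\infty,\infty]$ of the numbers $u$ that satisfy

$$\#\{i\le n:y_i>u\}\le k\qquad\text{and}\qquad\sum_{i\le n:\,b_i=1}\frac1{p(y_i+u)}\le W,\tag{10}$$

and draws a fresh standard exponential variable $E_n$. If $m_n+LE_n\ge U$, flagging halts for good. Otherwise the period *passes*, and it is *flagged* if $b_n=1$. An alarm is raised in every period that is flagged or lies in $D$.

A larger slack makes flags more likely and halting less likely, so a shift of $U$ absorbs the influence of a user on all periods together. The cutoff at $r_j$ keeps the number of coins that depend on the data small, but a cutoff is itself a leak. The rare modes repair it. What one mode flags at its cutoff, the next can imitate by flagging the strong attacks and leaving the weak ones to the decoys. The allowance ensures that the weak ones are few.

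Three facts will be used repeatedly.

- **(a)** Both conditions in (10) persist when $u$ increases. If period $n$ passes, they hold at $u=U$.
- **(b)** If $U\le r_j$ and $f_n>0$, then $y_n>2r_j-U\ge U$. Hence only the first $k$ periods with $y_n>U$ can be flagged, and at most $k+1$ tossed coins have $f_n>0$.
- **(c)** By (8), $\Pr(LE_n\ge2h)\le N^{-2}$. So all $LE_n$ are below $2h$ with probability at least $1-1/N$.

Fix a family $\mathcal E$ of alarm sets. Write $P_y(\mathcal E)$ for its probability at the scaled state $y$, and $F_{j,W}(y,u)$ for that probability given the mode $(j,W)$ and $U=u\le r_j$.

**Lemma 2 (Decoys).** *For sets of periods $S'\subseteq S$,*

$$\Pr(S\cup D\in\mathcal E)\le(4e)^k\,e^{H|S\setminus S'|}\,\Pr(S'\cup D\in\mathcal E).$$

*Proof:* Let $D_q$ contain each period independently with probability $q$. The law of $D$ is at least $\alpha/q\ge e^{-k}$ times that of $D_q$. It is also at most $4^k$ times that law: either the two agree, or $q=\lambda$ and $\Pr(D_q=\emptyset)=(1-\lambda)^N\ge4^{-k}$. The event $S\setminus S'\subseteq D_q$ has probability $e^{-H|S\setminus S'|}$. Conditionally on it, $S'\cup D_q$ has the unconditional law of $S\cup D_q$. ∎

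**Lemma 3 (The cutoff is hidden).** *For every mode and every $y\in\mathbb R^N$,*

$$\varphi(z_{j,W})\,F_{j,W}(y,r_j)\le P_y(\mathcal E)/L.$$

*Proof:* Let $S$ be any possible flagged set in mode $(j,W)$ at $U=r_j$. It suffices to prove the inequality with $\Pr(S\cup D\in\mathcal E)$ in place of $F_{j,W}(y,r_j)$. Call $1/p(y_n+r_j)$ the charge of $n$. By (a), the total charge of $S$ is at most $W$, and at most $k$ periods up to the last element of $S$ have $y_n>r_j$.

Suppose first that $j<L$. Let

$$S'=\{n\in S:y_n+r_j\ge2r_{j+2}\},$$

and let $W'\le W$ be the total charge of $S'$, rounded up. The charges in $S\setminus S'$ total at most $W-W'+1$, and each is at least $\max\{1,R^2/r_{j+2}^2\}$. Since $R^2=2kH$ and $H\le k$,

$$2H|S\setminus S'|\le\frac{W-W'}k\,r_{j+2}^2+2k.\tag{11}$$

We bound from below the probability that the flagged set is exactly $S'$. The mode $(j+1,W')$ has probability at least $1/(L^2(k+1))$. In that mode, $U\in[r_j+2h,\,r_{j+1}]$ exactly when $Z\in[z'-\Delta+2h,\,z']$, where $z'=z_{j+1,W'}$. This interval contains $[\zeta-1,\zeta]$ for $\zeta=(z'-\Delta+2h)_++1$, so its probability is at least $\varphi(\zeta)$. Because $W'\le k$,

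$$\zeta\le\sqrt{W'/k}\;r_{j+2}+3(L-j)h+2h+1.\tag{12}$$

Fix such a $U$, and let $B$ consist of the first $k$ periods with $y_n>U$, or all of them if there are fewer. Each $n\in S'$ has $y_n\ge2r_{j+2}-r_j>U>r_j$, so $S'\subseteq B$. By (9), its coin shows heads with probability at least $(1-1/L)p(2\Delta)\ge L^{-3}$. Every coin shows tails with probability at least $1/L$. Regard all coins as tossed in advance. With probability at least $L^{-3k}$, the heads in $B$ are exactly $S'$.

On that event, (b) excludes other heads up to the last element of $S'$, so $m_n\le r_j$ up to that period. By (c), all these periods pass with probability at least $1/2$. The flagged set is then $S'$, again by (b). Hence

$$P_y(\mathcal E)\ge\frac{\varphi(\zeta)\,L^{-3k}}{2L^2(k+1)}\,\Pr(S'\cup D\in\mathcal E).\tag{13}$$

If $j=L$, take $S'=\emptyset$, $W'=0$ and $\zeta=1$. Then (11) holds because $|S|\le W$ and $r_{L+2}\ge R$, and (12) is immediate. So is (13), because a mode with allowance zero flags nothing.

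By Lemma 2, (11) and (13), it remains to check that

$$z_{j,W}^2\ge\zeta^2+\frac{W-W'}k\,r_{j+2}^2+2k+2\ln\big[2L^3(k+1)(4eL^3)^k\big].$$

The last two terms total at most $k(11+12\ln L)\le L^2k$. By (12) and the triangle inequality in $\mathbb R^3$, the square root of the right side is at most

$$\sqrt{W/k}\;r_{j+2}+3(L-j)h+2h+1+L\sqrt k.$$

By (8), this is at most $z_{j,W}$. ∎

**Lemma 4 (Visibility).** *The monitor has visibility at most $\mu$.*

*Proof:* It suffices to verify Lemma 1 in the variable $y$ with constant $1+6/L$. Fix a mode and write $F=F_{j,W}$.

A transcript lists the tossed coins and the period of the halt, if any. Given $U=u\le r_j$, its probability is the product of the coin factors, one factor $(1-e^{-(u-m_n)/L})_+$ for each period that passes, and at most one halting factor $\min\{1,e^{-(u-m_n)/L}\}$. If $u$ satisfies (10) at $y$, then $u+\varepsilon$ satisfies it at every state within distance $\varepsilon$. For fixed coins, $m_n$ is therefore 1-Lipschitz in $y$ or identically infinite. In particular $F$ and $P_y(\mathcal E)$ are Lipschitz.

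Let $y'=y+\varepsilon\theta$ with $\|\theta\|_\infty\le1$. Replacing $(y,u)$ by $(y',u-\varepsilon)$ lowers each $u-m_n$ by an amount in $[0,2\varepsilon]$. No passing factor increases, and the halting factor grows by a factor of at most $e^{2\varepsilon/L}$. The argument of $p$ in (9) falls by $(1-\theta_n)\varepsilon$. Thus

$$F(y',u-\varepsilon)\le e^{2\varepsilon/L}F_\varepsilon(y,u),$$

where $F_\varepsilon$ uses the lowered coin arguments and the passing and halting factors of $(y,u)$. With $c=r_j-z_{j,W}$,

$$\int_{-\infty}^{r_j}\!\varphi(u-c)F(y',u)\,du\le e^{2\varepsilon/L}\!\int_{-\infty}^{r_j}\!\varphi(u-\varepsilon-c)F_\varepsilon(y,u)\,du+\int_{r_j-\varepsilon}^{r_j}\!\varphi(u-c)F(y',u)\,du.$$

Equality holds at $\varepsilon=0$, and the contribution of $U>r_j$ to $P_y(\mathcal E)$ does not depend on $y$. Take the right derivative at zero, by dominated convergence, and average over the modes. With $P=P_y(\mathcal E)$,

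$$\limsup_{\varepsilon\downarrow0}\frac{P_{y'}(\mathcal E)-P}\varepsilon\le\mathbb E\Big[\Big(Z+\frac2L+Y\Big)\mathbf 1\{A\in\mathcal E,\,U\le r_j\}\Big]+\mathbb E\big[\varphi(z_{j,W})F_{j,W}(y,r_j)\big].\tag{14}$$

Here

$$Y=\sum_n(1-\theta_n)\,f_n'\,\frac{f_n-b_n}{f_n(1-f_n)},$$

where $f_n'$ is the left derivative of (9) in $y_n$ and the sum runs over tossed coins with $f_n>0$. Coins with $f_n=0$ do not change when their argument is lowered.

We have $0\le f_n'\le1/R$, $(f_n')^2/f_n\le1/R^2$ and $1-f_n\ge1/L$. Given the mode, the slack and the past, each summand $X$ of $Y$ therefore has mean zero, is at most $v=2L/R$, and has variance at most $v^2$. Applying $e^{-s}\le1-s+s^2/2$ to $s=t(v-X)\ge0$, as in [15], gives $\mathbb Ee^{tX}\le e^{t^2v^2}$ for $t\ge0$. By (b) there are at most $k+1$ summands, and whether a period contributes one is decided by the past. The associated exponential supermartingale gives

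$$\mathbb Ee^{tY}\le e^{t^2v^2(k+1)}\le e^{4t^2L^2/H}\le e^{t^2/(2L^2)},\qquad t\ge0.$$

Jensen's inequality on the event $\{A\in\mathcal E\}$, optimized over $t$, bounds the contribution of $Y$ to (14) by $P\sqrt{2\ln(1/P)}/L$.

Let $P\le1/2$. The integral of $Z$ over an event of probability at most $P$ is at most $\Psi(P)$. The constant $2/L$ contributes at most $2P/L$, and by Lemma 3 the last term of (14) is at most $P/L$. By (3), the total is at most $(1+6/L)\Psi(P)$. ∎

*Proof of Theorem 1:* The monitor works in real time, and Lemma 4 bounds its visibility. A benign period has $y_n<0$, so $f_n=0$ whenever $U\le r_j$. It raises an alarm only as a decoy, with probability exactly $\alpha$.

Let $x\in\mathcal X_k$. With probability at least $1-2/L$, the mode is $(1,k)$ and $|Z|\le\Delta$. Condition on this mode and such a $Z$. Since $z_{1,k}=6\Delta$, we have $U\in[-6\Delta,-4\Delta]$.

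Consider (10) at $u=U-\Delta$, with all coins tossed in advance. The first condition holds because benign periods have $y_i\le-7\Delta\le u$. The sum in the second has at most $k$ independent terms $b_i/p(y_i+u)$, those with $f_i>0$. For these, $p(y_i+u)\ge p(\Delta)=1/(4L^2)$ and $f_i\le(1-1/L)p(y_i+u)$. Each term thus has mean at most $1-1/L$ and second moment at most $4L^2$. By Chebyshev's inequality and (8), the sum exceeds $k$ with probability at most $4L^4/k\le1/L$. Otherwise $m_n\le U-\Delta\le U-2h$ for all $n$. With (c), every period passes except with probability $2/L$.

The function $p$ is $(1/R)$-Lipschitz. A period with $x_n=\kappa$ therefore has

$$f_n\ge(1-1/L)\,p(\nu\kappa-15\Delta)\ge p(\nu\kappa)-16/L\ge p(\mu\kappa)-28/L,$$

where the last step uses $(\nu/\mu)^2\ge1-12/L$. The period is flagged with probability at least $p(\mu\kappa)-32/L$. Finally, $p(\mu\kappa)=\min\{1,(\kappa/\kappa_*)^2\}$, and $32/L\le33H^{-1/6}$ for $L\ge33$. ∎

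### C. Regimes

**Corollary 1 (Optimal visibility).** *Assume (6), fix $\kappa>0$ and put $\mu_*=\sqrt{8kH}/\kappa$. Over monitors with budget $\alpha$,*

$$\Big|\inf_MJ(M)-\min\{\varrho,\ (1-\tau)a(\mu_*)\}\Big|\le33\varrho H^{-1/6}.$$

*Proof:* Both quantities lie in $[0,\varrho]$, so we may assume $H\ge1$. By (5) and (7), $\inf J$ is within the stated error of the infimum over $\mu$ of $(1-\tau)a(\mu)+\varrho(1-\mu^2/\mu_*^2)_+$. This function is concave on $[0,\mu_*]$ and increasing beyond, so its minimum is at $0$ or $\mu_*$. ∎

On the limiting frontier, the exchange rate $-dJ/d\beta$ equals $(1-\tau)\varphi(\mu/2)\mu_*^2/(2\mu)-\varrho$ for $0<\mu<\mu_*$. It is decreasing, so conflict can give way to complementarity but does not return before the miss probability reaches zero. The interior optimum and the critical salience of [1] have no counterpart here. In the limit, monitoring pays exactly when $\varrho>(1-\tau)a(\mu_*)$.

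## V. Strategic attackers

Let the attacker choose up to $k$ periods and a separate salience for each, without an upper limit. As in [1], a missed attack of salience $\kappa$ has impact $\kappa^\gamma$. The worst-case undetected impact, normalized by $k$, is

$$V(M)=\sup_{x\in\mathcal X_k}\frac1k\sum_{n:\,x_n>0}x_n^\gamma\,P_x(n\notin A).$$

**Theorem 2 (Power law for rare attacks).** *Fix $\gamma>0$, and let $H\to\infty$ with $k\ge\ln^2N$, $\alpha\ge2e^{-k}$ and $\mu>0$ arbitrary. Consider monitors with visibility at most $\mu$ and budget $\alpha$, and put*

$$C_\gamma=\frac2{\gamma+2}\Big(\frac\gamma{\gamma+2}\Big)^{\gamma/2}.$$

*(i) Attacking $k$ uniformly random periods with salience $\kappa_*\sqrt{\gamma/(\gamma+2)}$ forces $V(M)\ge(C_\gamma-o(1))\kappa_*^\gamma$ for every such monitor. (ii) Some real-time monitor has $V(M)\le(C_\gamma+o(1))\kappa_*^\gamma$. (iii) Every monitor that attains the value in (ii) detects an expected fraction $\gamma/(\gamma+2)+o(1)$ of the attacks in (i).*

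*Proof:* The function $t^\gamma(1-t^2)$ has its maximum $C_\gamma$ at $t^2=\gamma/(\gamma+2)$. Proposition 1 at this salience gives $\bar\beta\ge2/(\gamma+2)-o(1)$, which proves (i). The bound in (ii) forces $\bar\beta\le2/(\gamma+2)+o(1)$, which proves (iii).

For (ii), the error term in (7) must be controlled at large saliences. Let $\delta=33H^{-1/6}$ and $\eta=\delta^{1/(2\gamma)}$. For each $i\ge0$, run an independent monitor from Theorem 1 on its first $N$ periods. Give it horizon $(i+1)N$, attack count $(i+1)k$ and budget $\alpha2^{-i-1}$. Its visibility is $(1-\eta)\mu$ for $i=0$ and $\eta2^{-i}\mu$ for $i\ge1$. Each copy satisfies (6), and its value of $H$ lies in $[H,\,H+i+1]$.

Raise an alarm when any copy does. The budgets sum to $\alpha$. Every finite union has visibility at most $\mu$ by composition, and the bound passes to the limit because there are finitely many alarm sets.

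For large $H$, the scale (1) is $(1+o(1))\kappa_*$ for copy 0 and at most $5^i\kappa_*/\eta$ for copy $i\ge1$. If $\kappa\le5\kappa_*/\eta$, copy 0 gives

$$\kappa^\gamma\beta_M(\kappa)\le\big(C_\gamma+o(1)+5^\gamma\sqrt\delta\big)\kappa_*^\gamma.$$

If $5^i\le\eta\kappa/\kappa_*\le5^{i+1}$ with $i\ge1$, copies $1,\dots,i$ give $\beta_M(\kappa)\le\delta^i$. Then $\kappa^\gamma\beta_M(\kappa)\le25^\gamma\sqrt\delta\,\kappa_*^\gamma$ as soon as $5^\gamma\delta\le1$. Since $V(M)\le\sup_\kappa\kappa^\gamma\beta_M(\kappa)$, part (ii) follows. ∎

The dependence $\mu^{-\gamma}$ of [1, Th. 3] survives, with a different constant. Independent Gaussian monitoring leaves an impact asymptotic to $(2N\ln(1/\alpha))^{\gamma/2}\mu^{-\gamma}$. The optimum is at most $(C_\gamma+o(1))(4\lambda)^{\gamma/2}$ times this value.

The probability of catching the attacker also changes. At the Gaussian saddle point it tends to zero with $\alpha$. Here its limit depends on the elasticity alone, and equals $1/5$, $1/3$ and $1/2$ for $\gamma=1/2$, $1$ and $2$.

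## VI. Extension to frequent attacks

When attacks are frequent but their salience is known, information still sets the price. Let each period be attacked independently with probability $\lambda$, with $x_n\in\{0,\kappa\}$. Let $I$ be the mutual information, in nats, between a Bernoulli($\lambda$) attack and an alarm with false-alarm probability $\alpha$ and miss probability $\beta$.

**Proposition 2 (Information law).** *Fix $\lambda,\alpha,\beta\in(0,1)$ with $\alpha+\beta<1$. Let $\mu_N$ be the infimum of the visibilities of monitors whose error probabilities in each period, averaged over the attacks in the other periods, are at most $\alpha$ and $\beta$. Then $\kappa^2\mu_N^2/(8N)\to I$ as $N\to\infty$. The limit is the same for real-time monitors.*

*Proof:* A binary channel with smaller errors can be degraded to one with errors $\alpha$ and $\beta$, so each alarm carries at least $I$ nats on its own period. The periods are independent, so $A$ carries at least $NI$ nats on $x$. This information is at most the average divergence of $P_x$ from the law at $(\kappa/2,\dots,\kappa/2)$. By (2), $NI\le\kappa^2\mu^2/8$.

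For the converse, let $Q_0,Q_1$ be the alarm laws of a channel with slightly smaller positive errors. Let $Q$ be its output law and $I'$ its mutual information. Fix $\eta>0$ and, for this proof, put

$$\ell=N(I'+\eta),\qquad L=N^{1/4},\qquad z^2=2\ell+6\ln(N+1),\qquad r=z+3L\ln N,\qquad y=2rx/\kappa.$$

The monitor emits a string of alarm bits and is silent after it ends. With probability $1/N$ it ignores the state, draws a length uniformly from $\{0,\dots,N\}$, and emits independent bits with law $Q$.

Otherwise it draws $U=r-z+Z$ and emits nothing if $U>r$. In period $n$, let $2rv_n$ be the point of $\{0,2r\}$ nearest to $y_n$, and let $m_n$ be the distance to it. The monitor draws $b_n\sim Q_{v_n}$. It halts if $m_n+LE_n\ge U$ or if $\prod_{i\le n}Q_{v_i}(b_i)/Q(b_i)>e^\ell$. If it does not halt, it emits $b_n$.

Output probabilities are Lipschitz in $y$, because $v_n$ switches only where $m_n=r$ and the period cannot pass. A period that passes at $(y',u-\varepsilon)$ with $u\le r$ has the same $v_n$ at $y$ and $y'$. The derivation of (14) therefore applies with $Y=0$.

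At any slack, a string $b$ is emitted with probability at most $e^\ell\prod Q(b_i)$. The branch that ignores the state emits it with probability $\prod Q(b_i)/(N(N+1))$. So the cutoff term in (14) is at most $\varphi(z)e^\ell N(N+1)P\le P/N$. By Lemma 1 and (3), the visibility is at most

$$(1+o(1))\,\frac{2r}\kappa=(1+o(1))\,\frac{\sqrt{8N(I'+\eta)}}\kappa.$$

On the random attack pattern every $m_n$ is zero. With probability tending to one, $2L\ln N<U\le r$ and the first halting rule never applies. By the strong law of large numbers, the same holds for the second rule. The error probabilities are therefore at most $\alpha$ and $\beta$ for large $N$. Let $\eta\to0$ and $I'\to I$. ∎

Gu et al. proposed this mutual information, normalized by the entropy of the attack, as a measure of intrusion detection capability [16]. Proposition 2 identifies it as a privacy cost. Its monitor is fragile, since one period of salience $\kappa/2$ halts it. Theorem 1 shows that for rare attacks, withstanding every choice of saliences costs nothing to first order.

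## VII. Implications

The rule that $N$ periods cost a factor $\sqrt N$ is a property of monitors that treat periods independently. With secret state, and under (6), the relevant count is the number of attacks. When $\alpha\ge k/N$, the length of the horizon does not appear in $\kappa_*$ at all.

False alarms serve a purpose in the optimal design, where all of them are decoys that make true alarms deniable. To first order, a larger budget helps only once false alarms outnumber attacks, because $\kappa_*$ is constant for $e^{-k}\le\alpha\le k/N$.

An assessor can apply Proposition 1 to a deployed system as it stands. Theorem 1 has a different use. Its error term is small only at extremely large $H$, so it shows that the ceiling cannot be improved asymptotically and is not offered as a practical design. Attackers who adapt to past alarms, unknown baselines and theft of the monitor's internal state are outside our results.

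## VIII. Conclusion

For rare attacks and a small false-alarm budget, under (6), the best detection probability of a private continuous monitor approaches $\min\{1,\kappa^2\mu^2/(8kH)\}$. A single real-time monitor reaches this parabola at every salience, as Gaussian noise reaches the normal curve for a single verdict. The parabola determines the optimal visibility and the value of the game against a strategic attacker. The true rate of convergence remains open.

## References

[1] A. Mohammadi Ruzbahani, "Quantifying the cybersecurity-privacy trade-off," Research Square preprint, Nov. 2026, doi: 10.21203/rs.3.rs-11733801/v1.

[2] J. Dong, A. Roth, and W. J. Su, "Gaussian differential privacy," *Journal of the Royal Statistical Society Series B*, vol. 84, no. 1, pp. 3–37, 2022.

[3] C. Dwork, M. Naor, O. Reingold, G. N. Rothblum, and S. Vadhan, "On the complexity of differentially private data release: Efficient algorithms and hardness results," in *Proc. STOC*, 2009.

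[4] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Foundations and Trends in Theoretical Computer Science*, vol. 9, no. 3–4, pp. 211–407, 2014.

[5] Y. Zhu and Y.-X. Wang, "Improving sparse vector technique with Renyi differential privacy," in *Advances in Neural Information Processing Systems*, vol. 33, 2020.

[6] T. Steinke and J. Ullman, "Tight lower bounds for differentially private selection," in *Proc. FOCS*, 2017.

[7] M. Bun, C. Dwork, G. N. Rothblum, and T. Steinke, "Composable and versatile privacy via truncated CDP," in *Proc. STOC*, 2018.

[8] A. Wilkins, D. Kifer, D. Zhang, and B. Karrer, "Exact privacy analysis of the Gaussian sparse histogram mechanism," *Journal of Privacy and Confidentiality*, vol. 14, no. 1, 2024.

[9] L. Zhang, L. Xie, and R. Zhang, "Sequential change detection for multiple data streams with differential privacy," arXiv:2604.13274, 2026.

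[10] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," in *Proc. TCC*, 2016.

[11] C. Dwork and J. Lei, "Differential privacy and robust statistics," in *Proc. STOC*, 2009.

[12] Y. Dagan and G. Kur, "A bounded-noise mechanism for differential privacy," in *Proc. COLT*, 2022.

[13] V. Balcer and S. Vadhan, "Differential privacy on finite computers," in *Proc. ITCS*, 2018.

[14] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, no. 301, pp. 13–30, 1963.

[15] A. Maurer, "A bound on the deviation probability for sums of non-negative random variables," *Journal of Inequalities in Pure and Applied Mathematics*, vol. 4, no. 1, 2003.

[16] G. Gu, P. Fogla, D. Dagon, W. Lee, and B. Škorić, "Measuring intrusion detection capability: An information-theoretic approach," in *Proc. ASIACCS*, 2006.
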